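# Approximation Schemes and Lower Bounds for Offline Tenant-Grained Request Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract**—Offline tenant-grained request scheduling places unit requests on racks that have individual server, bandwidth and power capacities. Tu et al. approximate the optimal bandwidth load within $3(1+1/h)$ and may exceed the server and power capacities by the same factor, where no unit request takes more than a $1/h$ fraction of any rack resource. For every fixed $\epsilon>0$, we give a deterministic algorithm that *never exceeds a server capacity* and achieves the factor $(1+\epsilon)\max\{1,\epsilon/h\}$ for both bandwidth and power. Its running time is polynomial in the input length and the number of unit requests. The factor is $1+\epsilon$ whenever $h\ge\epsilon$, for arbitrarily many racks of arbitrary sizes. Some dependence on $h$ is necessary: for unrestricted $h$, a factor $1+\epsilon_0$ without extra servers is NP-hard for an absolute $\epsilon_0>0$. For racks with a bounded number of servers, we reach $1+\epsilon$ in time $2^{\log^{2+o(1)}(1/h)}$ times a polynomial as $h\to0$, and the exponent 2 is optimal under the Exponential Time Hypothesis. Finally, if a rack with $C$ servers may use $\lceil(1+\epsilon)C\rceil$ servers, we reach $1+\epsilon$ for every $h$ in quasi-polynomial time.

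**Index Terms**—Request scheduling, vector scheduling, cardinality constraints, approximation scheme, hardness of approximation

## 1 Introduction

A cloud provider can isolate its tenants by giving each of them whole servers. The servers of a rack still share a switch and a power supply, so a placement must respect three capacities per rack. Tu, Zhao, Xu and Fang [1] formalized this as tenant-grained request scheduling (TRS). Their offline theorem [1, Theorem 4] gives the factor $3(1+1/h)$ for the bandwidth objective and for the violation of the other two constraints. This is $3.3$ in their reference setting $h=10$.

General scheduling techniques improve on this in two ways. Rounding the linear relaxation [2], [3] gives $1+O(1/h)$, which does not approach 1 for any fixed $h$. Approximation schemes for vector scheduling [4], [5] give $1+\epsilon$, but only for a constant number of machine types. Two challenges remain.

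The first challenge is *heterogeneity*. Even when $h\ge1$, a rack can be short of bandwidth while its power and server capacities lie on any scale. Rounding the capacities then leaves an unbounded number of rack types.

The second challenge is *exact server counts*. An isolated server cannot be oversubscribed, so a guarantee of $(1+\epsilon)C$ servers may be unusable. Exact counts have been combined with an approximation scheme for one resource on otherwise identical machines [6]. We know of no such scheme for two resources on heterogeneous machines.

This paper addresses both challenges. Let $|I|$ be the input length plus the number of unit requests, let $C_{\max}$ be the largest number of servers in a rack, and let $\Lambda=2+\max\{0,\log_2(1/h)\}$. Our contributions are as follows.

1) We give a deterministic algorithm with exact server capacities and factor $(1+\epsilon)\max\{1,\epsilon/h\}$ that runs in time $|I|^{O_\epsilon(1)}$ (Theorem 7). For every $h$ and $\epsilon<1$, this factor is below $3(1+1/h)$. The algorithm also reaches $1+\epsilon$ for every $h$, in time $2^{O_\epsilon(\Lambda^2\log\Lambda)}C_{\max}^{O_\epsilon(\Lambda)}|I|^{O(1)}$.

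2) We prove that, for unrestricted $h$ and exact server capacities, some factor $1+\epsilon_0$ is NP-hard, even with bounded $C_{\max}$. Under the Exponential Time Hypothesis (ETH), the term $\Lambda^2$ above is optimal up to logarithmic factors (Theorem 2).

3) We show that spare servers remove the dependence on $h$, at the price of quasi-polynomial time. With $\lceil(1+\epsilon)C_k\rceil$ servers on each rack $k$, the factor $1+\epsilon$ is reachable in time $|I|^{O_\epsilon(\log^2|I|)}$ (Theorem 11).

The results are theoretical, and their dependence on $\epsilon$ is large. We do not treat the online problem of [1].

Section 2 defines the problem and proves the lower bounds. Section 3 presents the main algorithm, and Section 4 presents the algorithm with spare servers. Section 5 discusses related works, and Section 6 concludes.

## 2 Preliminaries

### 2.1 A Motivation Example

Take two racks with bandwidth 1 and ample power, one with a single server and one with 100 servers. One tenant needs one server with bandwidth 1. Another needs 100 servers with bandwidth $0.01$ each. Placing the first tenant on the small rack gives load 1, while placing it on the large rack gives load $1.99$.

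Racks of equal bandwidth are therefore not interchangeable. It is not enough to know how many of them hold each combination of large demands. Section 3 shows how little additional information suffices.

### 2.2 System Model and Problem Definition

Each rack in [1] offers one service, so an instance splits into one independent instance per service. We describe a single service.

Rack $k$ has $C_k\ge1$ servers, bandwidth capacity $B_k$ and power capacity $E_k$. Request $r\in R$ consists of $p_r$ unit requests, or *units*. Each of these occupies one server and uses bandwidth $b_r$ and power $e_r$. Demands and capacities are positive rationals.

Let $N=\sum_r p_r$. We count $N$ in $|I|$, because the algorithm of [1] also processes the units one at a time. For $x\in\mathbb R_{\ge0}^R$, write $|x|=\sum_r x_r$, $b(x)=\sum_r b_rx_r$ and $e(x)=\sum_r e_rx_r$.

A *schedule* consists of nonnegative integer vectors $y^k$, one per rack, with $\sum_k y^k=p$. TRS is the problem

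$$\min\lambda\quad\text{s.t.}\quad |y^k|\le C_k,\quad e(y^k)\le E_k,\quad b(y^k)\le\lambda B_k\qquad\forall k. \tag{1}$$

We assume that (1) is feasible. Let $\lambda^*$ be its optimum and $\widetilde\lambda$ the optimum of its linear relaxation. As in [1],

$$h=\min_{r,k}\{\widetilde\lambda B_k/b_r,\ E_k/e_r,\ C_k\}.$$

**Definition 1.** *A schedule is $\rho$-approximate if $b(y^k)\le\rho\lambda^*B_k$ and $e(y^k)\le\rho E_k$ for all $k$. It is server-feasible if $|y^k|\le C_k$ for all $k$.*

The notation $O_\epsilon$ hides factors that depend only on $\epsilon$, while $O$ hides absolute constants. Both algorithms use a sufficiently small $\delta=\Theta(\epsilon)$ with $1/\delta$ an integer.

The algorithms try $\lambda=\widetilde\lambda(1+\delta)^i$ for $i=0,1,\dots$ and stop at the first success. Polynomially many trials suffice, since $b(p)/\sum_kB_k\le\widetilde\lambda\le\lambda^*\le b(p)/\min_kB_k$.

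In each trial we rename $\lambda B_k$ as $B_k$. Then $b_r\le B_k/h$ and $e_r\le E_k/h$ for all $r,k$. The trial is *feasible* if some schedule respects all three capacities. It suffices to succeed on every feasible trial, and to ensure that every returned schedule has loads at most $1+O(\delta)$ times the capacities.

### 2.3 A Rounding Lemma

The next lemma is a standard iterated-rounding argument; compare [3], [4].

**Lemma 1.** *Let $x\ge0$ be a matrix with integer row and column sums, whose columns are called bins. Let each bin have two nonnegative linear cost functions. In polynomial time, we can round every entry to its floor or ceiling while preserving all row and column sums. Each cost increases by at most six times its largest coefficient on the support of the bin.*

*Proof.* Call a nonintegral entry *open*, and call a bin *crowded* if it has at least seven open entries. We move the open entries while preserving all row sums, all column sums and the costs of crowded bins.

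A row or column with an open entry has at least two of them. If there are $F$ open entries, the rows therefore impose at most $F/2$ equations. The bins impose at most $F/2$ equations, and fewer if some bin is crowded, because $3<7/2$. In that case a nonzero direction exists. If no bin is crowded, a cycle of open entries gives a direction.

Move until an entry becomes integral, and repeat. Once a bin is no longer crowded, at most six of its entries change, each by less than 1. □

Pad the bins to integer sums with a dummy request of zero demand. Lemma 1 then turns the linear relaxation into a server-feasible $(1+6/h)$-approximate schedule. We regard this baseline as known.

### 2.4 Hardness of Approximation

**Theorem 2.** *There are absolute constants $\epsilon_0>0$ and $\kappa<1/\epsilon_0$ such that the following hold for instances with $C_{\max}\le\kappa$ and unrestricted $h$.*

*(a) Computing a server-feasible $(1+\epsilon_0)$-approximate schedule is NP-hard.*

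*(b) Under ETH, no algorithm computes one in time $2^{o(\Lambda^2/\log^2\Lambda)}|I|^{O(1)}$.*

Since $\kappa\epsilon_0<1$, allowing $(1+\epsilon_0)C_k$ servers would not help. We prove the theorem through an intermediate problem, in which $g$ is a sufficiently large absolute constant.

**Definition 2.** *A grid system of side $\ell$ has sites $(x,y)\in\{1,\dots,\ell\}^2$. Each site owns at most $g$ variables and at most $g$ inequalities. A variable $X$ ranges over $\{0,\dots,m_X\}$, where $m_X\ge1$. Inequalities have coefficients in $\{0,\pm1,\pm2\}$ and integer right-hand sides. An inequality owned by $(x,y)$ is either vertical, using only variables of $(x,y)$ and $(x,y+1)$, or horizontal, using only variables of $(x,y)$ and $(x+1,y)$.*

**Lemma 3.** *From a grid system we can build, in time polynomial in $\ell$ and $\max_Xm_X$, a TRS instance with $C_{\max}\le\kappa$ and the following properties. If the system is solvable, then $\lambda^*\le1$ and $\Lambda=O(\ell)$. Otherwise, no server-feasible schedule has all loads within $(1+\epsilon_0)B_k$ and $(1+\epsilon_0)E_k$.*

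*Proof.* *Classes and racks.* Each inequality gives a class of units, located at its owner and vertical or horizontal like the inequality. Each variable gives a *selector* class, located at its owner and declared vertical. Number the classes of each site by $i\in\{0,\dots,2g-1\}$.

For each variable $X$, create $m_X$ racks of kind $X^+$ and $m_X$ racks of kind $X^-$ at its site. Every such rack has a *list*, which contains the selector of $X$ once. If $X$ has coefficient $a$ in an inequality $\sum_Xa_XX\ge d$, its class appears $a$ times in the list of $X^+$ when $a>0$, and $|a|$ times in the list of $X^-$ when $a<0$.

A rack has as many servers as its list has entries, which is at most $\kappa=6g+1$. A class has as many units as it has entries in all lists.

Declare $m_X$ of the $2m_X$ selector units of $X$ *heavy*. Rewrite each inequality as

$$\sum_{a_X>0}a_XX+\sum_{a_X<0}|a_X|(m_X-X)\ge d', \tag{2}$$

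and declare $\max\{d',0\}$ units of its class heavy. (If the class has fewer units, the system is trivially unsolvable.) Put $\pi=\kappa$ for a heavy selector, $\pi=1$ for any other heavy unit, and $\pi=0$ for the remaining, *light*, units.

*Sizes.* Let $\omega=\kappa+1$, $G=\omega^{4g}$, $W=\omega^2G$, $M=4\kappa W$ and $\epsilon_0=1/M$. Class $i$ at site $(x,y)$ has the signature

$$(\alpha,\alpha')=\begin{cases}(\omega^{\,i+2g(y\bmod2)},\ G)&\text{if it is vertical,}\\ (G,\ \omega^{\,i+2g(x\bmod2)})&\text{if it is horizontal.}\end{cases}$$

Its units have bandwidth $(W+\omega\alpha+\pi)M^x$ and power $(W+\omega\alpha'+\pi)M^y$.

For a rack at $(x,y)$, let $A$ be the sum of $W+\omega\alpha$ over the list entries located in column $x$. Its bandwidth capacity is $(A+\kappa+\frac12)M^x$. Its power capacity is defined symmetrically, using $\alpha'$ and row $y$.

*A solution gives a schedule.* Fill each rack according to its list. Give light selectors to $X$ racks of kind $X^+$ and to $m_X-X$ racks of kind $X^-$. By (2), all heavy inequality units can be placed on racks with light selectors. The $\pi$-values on each rack then sum to at most $\kappa$. Units from the previous column add at most $2\kappa WM^{x-1}=M^x/2$ to the bandwidth. Power is symmetric, so $\lambda^*\le1$.

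All demands and capacities lie in $[1,M^{\ell+1}]$, and there are at least as many units as racks. Hence $\widetilde\lambda\ge M^{-\ell-1}$ and $\Lambda=O(\ell)$.

*A schedule gives a solution.* Take a server-feasible schedule within the factor $1+\epsilon_0$. It fills every rack. Since $A+\kappa+\frac12<M/2$, a rack at $(x,y)$ holds no unit from a later column, and its units from column $x$ satisfy

$$\sum(W+\omega\alpha+\pi)\le A+\kappa. \tag{3}$$

Symmetric statements hold for rows. We show in two steps that every rack follows its list.

First, let $(u,v)$ denote the site of a unit. Since $\kappa\omega G+\kappa<W$, a rack has at most as many units from column $x$ as its list. The other list entries lie in column $x-1$, so the rack's sum of $x-u$ is at least that of its list. The total over all racks is the same for the schedule and for the lists. Hence every rack has exactly as many units from columns $x$ and $x-1$ as its list. The same holds for rows.

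Expanding the product now shows that the total of $(x-u)(y-v)$ over all units is also the same for the schedule and the lists. For the lists it is zero. So every unit stays at its site, moves up one site, or moves right one site.

Second, fix a column. Equally many of its units leave it in the schedule and in the lists. In the lists, all these units have the maximum value $\alpha=G$. So the total $\alpha$ that stays in the column is at least that of the lists. By (3) and $\kappa<\omega$, each rack's $\alpha$-sum over units from its own column is at most that of its list. Equality therefore holds on every rack, and only horizontal units leave the column.

The vertical classes of two vertically adjacent sites have distinct values $\alpha<G$. By uniqueness of base-$\omega$ expansions, each rack has exactly the vertical classes of its list, with their multiplicities. The symmetric argument gives the horizontal classes.

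Now (3) says that the $\pi$-sum over a rack's own column is at most $\kappa$, and likewise over its own row. The selector lies in both, and every other unit lies in at least one. So a rack with a heavy selector has no other heavy unit. Let $X$ be the number of racks of kind $X^+$ with a light selector. Then $m_X-X$ racks of kind $X^-$ have one, and counting heavy units gives (2). □

*Proof of Theorem 2.* An approximation algorithm decides a grid system: run it for the time it is allowed on solvable systems, and check its output. We write each equation below as two inequalities.

(a) Given a 3SAT formula, use one column per variable and one row per clause. A column carries equal copies of a bit. A row carries a running count of its true literals, and the final count must be at least 1. All $m_X$ are at most 3.

(b) Under ETH, 3SAT with $\nu$ variables, each occurring $O(1)$ times, has no $2^{o(\nu)}$-time algorithm [7]. Let $s=\lceil\sqrt\nu\rceil$ and split the variables into at most $s$ blocks of size at most $s$. Greedily color the clauses with $O(s)$ colors so that clauses meeting a common block get different colors. Each color has at most $s$ clauses and contains at most three literal occurrences from any one block.

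A row or column of sites can run any fixed sequence of operations on three stacks of $O(s)$ bits. Store each stack as an integer that starts at zero. Pushing a bit $z$ is the equation $X'=2X+z$, and popping it is $X=2X'+z$. Each site performs $O(1)$ operations and copies the stacks to the next site.

Any prescribed permutation of a stack takes $O(s\log s)$ operations, by radix sort. Each pass distributes the bits to the two other stacks by one binary digit of their target positions, and then moves them back.

Give each block a column. In its first $O(s\log s)$ sites, the column chooses values for its variables, pushes one copy per occurrence, and sorts the copies by color. Above these sites, give each color a row. At each crossing, the column pops the bits of that color and the row pushes them. To the right of all these columns, the row sorts its bits by clause, pops them, and checks one inequality per clause.

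This system is solvable exactly when the formula is satisfiable. It has $\ell=O(\sqrt\nu\log\nu)$ and $m_X\le2^{O(\sqrt\nu)}$, so $|I|=2^{O(\sqrt\nu)}$. The running time in (b) would therefore be $2^{o(\nu)}$. □

## 3 Offline Algorithm Description

This section presents a chain-based algorithm, called CTRS. It arranges the racks in chains along which the server counts fall quickly and the capacity per server rises. Only the first few members of a chain need enumeration. Rounding errors from the other members are passed toward the front, and light units are passed back to restore the server counts.

### 3.1 Algorithm Description

A *slot* is a pair in $\{0,\dots,\delta^{-2}\}^2$. A *pattern* $P$ is a multiset of at most $2/\delta$ slots, and $P(\sigma)$ is the multiplicity of slot $\sigma$. Let $\Pi$ be the number of patterns, and set

$$L=\Pi/\delta,\qquad\gamma=1/L,\qquad Q=L^3.$$

**Step 1: Classifying racks.** Scale so that the largest bandwidth and power demands are both 1. Replace $C_k$ by $\min\{C_k,N\}$, and then replace $B_k$ and $E_k$ by their minima with $C_k$. No feasible schedule is lost. Round $B_k$ and $E_k$ up to powers of $1+\gamma$, so that they lie in $[\min\{h,1\},2C_{\max}]$. Add a dummy request of zero demand so that there are exactly $\sum_kC_k$ units.

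For a rack with capacities $B,E$, let $\beta=\min\{B,1/\delta\}$ and $\eta=\min\{E,1/\delta\}$. A unit is *small* on this rack if $b_r\le\delta\beta$ and $e_r\le\delta\eta$, and *big* otherwise. Slot $(i,j)$ has size $(i\delta^2\beta,j\delta^2\eta)$ and holds one unit of at most that size.

We partition the racks into *groups* and the groups into *types*.

- A rack is *short* if $C_k<Q$. Short racks with equal $(B_k,E_k,C_k)$ form a group, which is also a type.
- A rack is *free* if $B_k,E_k,C_k\ge Q$. It is a group and a type by itself. All units are small on it, and we allow it only the empty pattern.
- Every other rack is *long*. Its *index* is $(\log_{1+\gamma}B_k,\log_{1+\gamma}E_k,\lfloor\log_{1+\gamma}C_k\rfloor)$. Long racks with equal index form a group. Those with equal $(\min\{B_k,Q\},\min\{E_k,Q\})$ form a type.

The values $\beta,\eta$ are constant on a type $t$. So smallness depends only on $t$, and so does the total size $(b_t(P),e_t(P))$ of a pattern. Group $c$ has $m_c$ racks with capacities $B_c,E_c$. Its least and greatest server counts are $C_c$ and $C_c^+\le(1+\gamma)C_c$.

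Let $\tau$ be the least integer with $(1+\gamma)^\tau\ge2/\gamma$. The *step* of a long type is $(\tau,0,2\tau)$ if its racks have $B_k\ge Q$, is $(0,\tau,2\tau)$ if they have $E_k\ge Q$, and is $(0,0,2\tau)$ otherwise.

A *chain* consists of all groups of a long type whose indices differ by integer multiples of the step, ordered by decreasing $C_c$. Its first $L$ groups, or all of them if there are fewer, form its *head*. The rest form its *tail*.

If $c$ is $a\ge1$ steps before $c'$, then $C_c/C_{c'}\ge(1+\gamma)^{2a\tau-1}$ and $1\le B_c/B_{c'}\le(1+\gamma)^{a\tau}$. Hence

$$C_{c'}\le\gamma^2C_c,\qquad B_{c'}\le B_c,\qquad \frac{B_c}{C_c}\le\gamma\frac{B_{c'}}{C_{c'}}, \tag{4}$$

and the same holds with $E$ in place of $B$.

**Step 2: Solving a mixed-integer program.** The variable $z_{cP}\ge0$ counts racks of group $c$ with pattern $P$. The vector $x_{cP}\ge0$ records their small units. The vector $w_{t\sigma}\ge0$ records the units in slots $\sigma$ of type $t$. These vectors are supported on requests that are small, or that fit the slot, respectively. The only integer variables are the totals $Y_{tP}$. With $t$ denoting the type of $c$, the constraints are

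$$\begin{cases}
\sum_Pz_{cP}=m_c,\qquad \sum_{c\in t}z_{cP}=Y_{tP},\\[2pt]
|w_{t\sigma}|=\sum_PP(\sigma)Y_{tP},\qquad \sum_{c,P}x_{cP}+\sum_{t,\sigma}w_{t\sigma}=p,\\[2pt]
b(x_{cP})\le z_{cP}\big((1+2\delta)B_c-b_t(P)\big),\\[2pt]
e(x_{cP})\le z_{cP}\big((1+2\delta)E_c-e_t(P)\big),\\[2pt]
z_{cP}C_c\le|x_{cP}|+z_{cP}|P|\le z_{cP}C_c^+,\\[2pt]
\sum_P\big(|x_{cP}|+z_{cP}|P|\big)=\sum_{k\in c}C_k.
\end{cases} \tag{5}$$

For each head group $c$ and each $P$, we also guess and impose one of the conditions $z_{cP}=0,\dots,z_{cP}=L-1$, or $z_{cP}\ge L$.

**Step 3: Assigning patterns.** Round $z$ to integers $\hat z$ while preserving the sums in the first line of (5). We require every entry to go to its floor or ceiling. We require the same of every sum $\sum_cz_{cP}$ over an initial segment of a tail, with $P$ fixed.

These constraints form two laminar families, one by groups and one by patterns. Their matrix is therefore totally unimodular [8], and $\hat z$ can be found in polynomial time.

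Give pattern $P$ to $\hat z_{cP}$ racks of group $c$. Choose one *representative* rack in each long group.

**Step 4: Distributing small units fractionally.** Outside the tails, the racks of $c$ with pattern $P$ share $x_{cP}$ equally.

In a tail, regard $x_{cP}$ as $z_{cP}$ copies of the *bundle* $x_{cP}/z_{cP}$, and let $\mu_{cP}=\hat z_{cP}-z_{cP}$. The pair $(c,P)$ keeps $\min\{z_{cP},\hat z_{cP}\}$ bundles. If $\mu_{cP}<0$, it has an *excess* of $-\mu_{cP}$ bundles. If $\mu_{cP}>0$, it has *room* for $\mu_{cP}$ bundles.

Scan the tail in order. Move each excess, as far as possible, into the remaining room of earlier tail groups for the same pattern. Divide whatever is left equally among the $L$ representatives of the head.

Each pair with $\mu_{cP}>0$ also receives $\mu_{cP}C_c$ *filler* units. They come from the first representative of the chain, as a multiple of its original share. The racks of a pair divide their units equally.

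**Steps 5 and 6** restore the server counts and round. They are given in the proofs of Lemma 6 and Theorem 7.

> **Algorithm 1. CTRS, for one trial value $\lambda$**
>
> 1. Normalize, and form groups, types and chains.
> 2. Solve (5) for each guess. If none is feasible, reject $\lambda$.
> 3. Round $z$ and assign patterns to racks.
> 4. Distribute bundles and filler units.
> 5. Transfer small units until rack $k$ holds exactly $C_k$ units.
> 6. Apply Lemma 1 and delete the dummy units.

### 3.2 Performance Analysis of CTRS

**Lemma 4.** *If the trial is feasible, then (5) is feasible for some guess. Step 2 takes time $2^{O_\epsilon(\Lambda^2\log\Lambda)}C_{\max}^{O_\epsilon(\Lambda)}|I|^{O(1)}$.*

*Proof.* Take a feasible schedule and fill it with the dummy units. If $B_k\ge1/\delta$, no unit has $b_r>\delta\beta$. Otherwise fewer than $1/\delta$ units on rack $k$ do. The same holds for power, so the rack has at most $2/\delta$ big units.

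Each of them has $b_r\le\min\{B_k,1\}\le\beta$ and $e_r\le\eta$. Rounding them up to slots adds at most $2\delta B_k$ bandwidth and $2\delta E_k$ power. Summing over racks gives a solution of (5) that satisfies one of the guesses.

There are $O_\epsilon(\Lambda^2)$ short or long types. The variables $Y_{tP}$ of free racks are constants. So (5) has $q=O_\epsilon(\Lambda^2)$ integer variables, and it can be solved in time $q^{O(q)}$ times a polynomial in its length [9].

A long type with $B_k,E_k<Q$ has at most $2\tau$ chains. There are $O_\epsilon(\Lambda)$ other long types. Consider one with $E_k\ge Q$; the case $B_k\ge Q$ is symmetric. The chain of the index $(i,j,l)$ is determined by $2j-l$ and $l\bmod2\tau$, so this type has $O_\epsilon(\log C_{\max})$ chains.

Each chain has at most $(L+1)^{L\Pi}$ guesses. The total number of guesses is $2^{O_\epsilon(\Lambda^2+\Lambda\log C_{\max})}$. □

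Below, a slot counts as one unit of the slot's size. The *imbalance* of rack $k$ is its number of units minus $C_k$. The imbalance of a set of racks is the sum over its members.

**Lemma 5.** *After Step 4, all bandwidth and power loads are at most $1+O(\delta)$ times the capacities. Short and free racks have imbalance zero. In absolute value, the imbalance is $O(\gamma C_c)$ for a rack of a long group $c$, is $O(\delta C_c)$ for that group, and is at most $4\gamma Q$ for a chain. For every type it is zero.*

*Proof.* For short and free groups, $\hat z=z$ and $C_c=C_c^+$, so the claims follow from (5). For long groups, note that $|P|\le2/\delta\le\gamma C_c$. We argue for bandwidth; power is identical.

*Head groups.* By the guess, either $\hat z_{cP}=z_{cP}$ or both are at least $L$. So a rack's share is within a factor $1\pm\gamma$ of $x_{cP}/z_{cP}$. Together with its pattern, it has load at most $(1+O(\delta))B_c$ and $(1\pm O(\gamma))C_c$ units. Changing the pattern counts changes the group's total by at most $\Pi\cdot2/\delta=2L\le\gamma C_c$ units.

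For a fixed pattern, the excess left after the scan is the largest sum of $-\mu_{cP}$ over a possibly empty initial segment of the tail. This is less than 1 by Step 3. Each head representative thus receives at most $\Pi/L=\delta$ bundles. By (4) and (5), they add at most $2\delta B_c$ bandwidth and $2\delta\gamma^2C_c$ units.

Let $c_1$ be the first group of the chain. By (4), the total filler is at most $\Pi\sum_{c\in\text{tail}}C_c\le2\delta\gamma C_{c_1}$ units. The original share of its representative has at least $C_{c_1}/2$ units, so it can supply this filler. All claims about head groups follow.

*Tail groups.* If $\hat z_{cP}>0$, then $z_{cP}>0$, and so $(1+2\delta)B_c-b_t(P)\ge0$. The pair $(c,P)$ holds at most $\hat z_{cP}$ bundles. Each comes from $c$ or a later group and has bandwidth at most $(1+2\delta)B_c-b_t(P)$.

Each rack also receives at most $C_c$ filler units. Their average bandwidth is at most $4B_{c_1}/C_{c_1}$, so by (4) they add at most $4\gamma B_c$. This proves the load bound.

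An original bundle together with its pattern has $(1\pm O(\gamma))C_c$ units. The same count holds per unit of room. Room carries the pattern, $C_c$ filler units, and at most $2\gamma^2C_c$ units from later groups. This gives the bound for each rack. By the last line of (5) and $\sum_P\mu_{cP}=0$, the group's imbalance is

$$\sum_P\mu_{cP}\,(1\pm O(\gamma))\,C_c=O(\Pi\gamma C_c)=O(\delta C_c).$$

*Chains and types.* Small units stay in their chain, so its imbalance is $\sum_{c,P}(\hat z_{cP}-z_{cP})|P|$. Each head group contributes at most $2L$ in absolute value. By Step 3, the whole tail also contributes at most $2L$. The total is at most $2L(L+1)\le4\gamma Q$. Over a type the sum vanishes, because every $Y_{tP}$ is preserved. □

**Lemma 6.** *Fractional transfers of small units within types can make every imbalance zero while adding only $O(\delta)$ times the capacity to each load.*

*Proof.* Let $s_k$ be the vector of small units on a long rack $k\in c$ after Step 4. By Lemma 5, $|s_k|\ge C_c/2$ and $b(s_k)\le2B_c$. *Sending $f$ units from $k$* always means moving the vector $fs_k/|s_k|$. Its bandwidth is at most $4fB_c/C_c$. We use three rounds, and again power is identical.

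1. *Between chains.* The first representatives of the chains of a type exchange units until every chain has imbalance zero. Each sends or receives at most $4\gamma Q$ units. If the type has a common bandwidth capacity $B<Q$, the average transferred unit has bandwidth at most $4B/Q$. Otherwise every receiver has $B\ge Q$, and each unit has bandwidth at most $1\le B/Q$. In both cases the receiver gains at most $16\gamma B$.

2. *Along a chain.* Let $c'$ immediately follow $c$. Between their representatives, transfer the total imbalance of $c'$ and all later groups, as measured before this round. By Lemma 5 and (4), this is $O(\delta C_{c'})$ units. A transfer toward $c$ has bandwidth $O(\delta B_{c'})\le O(\delta B_c)$. A transfer toward $c'$ has bandwidth $O(\delta C_{c'}B_c/C_c)\le O(\delta B_{c'})$, by (4). Afterwards every group has imbalance zero.

3. *Within a group.* Each rack of $c$ now has imbalance $O(\delta C_c)$, and these sum to zero. Send units from racks with a surplus to racks with a deficit. Each receiver gains bandwidth $O(\delta B_c)$.

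Over all three rounds, a rack of $c$ sends $O(\delta C_c)$ units. For small $\delta$ this is less than $|s_k|$, so all vectors remain nonnegative. □

**Theorem 7.** *Fix $\epsilon\in(0,1)$. For every feasible TRS instance, we can deterministically compute*

*(a) a server-feasible $(1+\epsilon)$-approximate schedule in time $2^{O_\epsilon(\Lambda^2\log\Lambda)}C_{\max}^{O_\epsilon(\Lambda)}|I|^{O(1)}$;*

*(b) a server-feasible $(1+\epsilon)\max\{1,\epsilon/h\}$-approximate schedule in time $|I|^{O_\epsilon(1)}$.*

*Proof.* After Lemma 6, a rack $k$ with pattern $P$ holds exactly $C_k-|P|$ small units, possibly fractional. They are still small, because they never left their type.

Apply Lemma 1 with one row per request. Use one bin for each rack's small units, with bandwidth and power as its costs. Use one bin with zero costs for each $w_{t\sigma}$. All row and column sums are integers.

The rounded bin $(t,\sigma)$ has exactly as many units as there are slots $\sigma$ on racks of type $t$, so we put one unit in each slot. The small units of rack $k$ keep their number, and their loads grow by at most $6\delta B_k$ and $6\delta E_k$. Deleting the dummy units gives a server-feasible schedule with loads within $1+O(\delta)$. Lemma 4 and the search over $\lambda$ prove (a).

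For (b), begin each trial by raising every $B_k$ to at least $\epsilon\max_rb_r$ and every $E_k$ to at least $\epsilon\max_re_r$. This multiplies each capacity by at most $\max\{1,\epsilon/h\}$. The analysis now applies with $h$ replaced by $\epsilon$, so $\Lambda=O_\epsilon(1)$. Step 1 ensures $C_{\max}\le N\le|I|$. □

### 3.3 Discussion

*Approximation factor.* In the setting $h\ge10$ of [1], the bounds for bandwidth, power and servers improve from $(3.3,3.3,3.3)$ to $(1+\epsilon,1+\epsilon,1)$. The running time cannot be polynomial in $1/\epsilon$ unless P = NP. Identical racks with three servers already encode 3-Partition, with $h\ge2$.

*Dependence on $h$.* For bounded $C_{\max}$ and fixed $\epsilon\le\epsilon_0$, Theorems 2 and 7 place the exponent of the running time between $\Lambda^2/\log^2\Lambda$ and $\Lambda^2\log\Lambda$, under ETH. A recent preprint [10] solves mixed-integer programs with $q$ integer variables in deterministic time $2^{O(q)}$ times a polynomial. Using it in Lemma 4 removes the factor $\log\Lambda$. Our theorems do not depend on it.

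## 4 Algorithm With Spare Servers

This section presents a dynamic program, called STRS, whose guarantee and running time do not depend on $h$. It describes the units crossing each edge of a tree approximately. The errors consist of units much smaller than units already placed, and spare servers absorb them.

### 4.1 Algorithm Description

**Step 1: Building the tree.** Round all demands up to powers of $1+\delta$. Multiply the bandwidth and power capacities by $1+\delta$ and round them up likewise. A feasible trial stays feasible.

Identify each unit and each rack with the point of $\mathbb Z^2$ formed by its two exponents. These points lie in a square of polynomial side length. The *direction* of $(u,v)$ is $u-v$. Sort all units and racks together by direction, and make them the leaves of a balanced binary tree of height $H=O(\log|I|)$.

Let $K$ be the least integer with $(1+\delta)^{-K}\le\delta$, and put $\gamma=\delta/(4H)$ in this section.

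For finite nonnegative measures on $\mathbb Z^2$, write $A\preceq A'$ if all mass of $A$ can be moved into $A'$ without exceeding $A'$ and without decreasing either coordinate. This relation is transitive, is preserved by addition, and can be tested by a maximum flow.

Let $\Psi$ translate a measure by $(-K,-K)$, and let $TA=A+\gamma\Psi A$. The map $T$ is linear and preserves $\preceq$, and $A\preceq TA$.

Let $\mathcal F$ be the family of multisets of at most $N$ points of the square that have at most

$$S=(2K+2)K(1+\log_{1+\gamma}N)=O_\epsilon(\log^2|I|)$$

distinct points.

**Step 2: Labeling the tree.** We seek labels $U_a,D_a\in\mathcal F$ for every node $a$, which describe the units leaving and entering its subtree. We also seek $X_a\in\mathcal F$ for every internal node, which describes the units passing between its children. A labeling is *valid* if it satisfies four conditions.

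- At the root, $U_a=D_a=\emptyset$.
- At the leaf of unit $j$, $U_a=\{j\}$ and $D_a=\emptyset$.
- At the leaf of rack $k$, $U_k=\emptyset$. The multiset $D_k$ has at most $C_k$ points, with total demand at most $(1+\delta)(B_k,E_k)$.
- At an internal node $a$ with children $a'$ and $a''$,

$$U_{a'}+U_{a''}\preceq T(U_a+X_a),\qquad X_a+D_a\preceq T(D_{a'}+D_{a''}). \tag{6}$$

> **Algorithm 2. STRS, for one trial value $\lambda$**
>
> 1. Round the instance and build the tree.
> 2. Compute the attainable pairs $(U_a,D_a)$ from the leaves upward. If no valid labeling exists, reject $\lambda$.
> 3. Convert a valid labeling into a schedule by Lemma 10.

### 4.2 Performance Analysis of STRS

**Lemma 8.** *Let $A$ be a multiset of at most $N$ points of the square, with at most $2K+2$ distinct directions. There is $\hat A\in\mathcal F$ with $\hat A\preceq A\preceq T\hat A$. If $A$ has at most one point, we can take $\hat A=A$.*

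*Proof.* Treat each direction separately. Let $F(s)$ count its points with first coordinate at least $s$. Define $\hat F$ by scanning $s$ downward, starting from $\hat F=0$ above all points. If

$$F(s)>\hat F(s+1)+\gamma\hat F(s+K),$$

*mark* $s$ and set $\hat F(s)=F(s)$. Otherwise set $\hat F(s)=\hat F(s+1)$.

Then $\hat F$ is the tail count of a multiset $\hat A$ supported on the marks, and marks occur only at points of $A$. Also $\hat F(s)\le F(s)\le\hat F(s)+\gamma\hat F(s+K)$ for all $s$. Within one direction, these inequalities give $\hat A\preceq A\preceq T\hat A$.

Let $s_1>s_2>\cdots$ be the marks. Since $s_{i+K}+K\le s_i$, the marking rule gives $\hat F(s_{i+K})>(1+\gamma)\hat F(s_i)$. So there are at most $K(1+\log_{1+\gamma}N)$ marks per direction. □

**Lemma 9.** *A feasible trial has a valid labeling.*

*Proof.* Fix a feasible schedule. Consider a unit $j=(u,v)$ on rack $k$, and suppose that leaf $j$ is to the left of leaf $k$. We define an *image* of $j$ at every node $a$ whose subtree contains exactly one of these two leaves.

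If $a$ contains $j$, let $d$ be the direction of its rightmost leaf. If $a$ contains $k$, let $d$ be the direction of its leftmost leaf. The image is

$$(\max\{u,\ v+d-K\},\ v).$$

Since $d\ge u-v$, its direction lies in $[d-K,d]$. Along the path from $j$ to $k$, the value $d$ never decreases, so neither do the images. If $j$ is to the right of $k$, proceed symmetrically with images $(u,\max\{v,u-d-K\})$. The image at leaf $j$ is $j$ itself. All images are coordinatewise at most the point of rack $k$, so they lie in the square.

At leaf $k$, we have $(1+\delta)^d=B_k/E_k$. Raising the first coordinate of a unit of power $e$ therefore adds at most $\delta eB_k/E_k$ to its bandwidth. Over the whole rack this adds at most $\delta B_k$. Symmetrically, the power grows by at most $\delta E_k$.

Let $U_a$ consist of the images at $a$ of the units that leave its subtree. Let $D_a$ consist of the images at $a$ of the units that enter it. Let $X_a$ consist of the units passing between the children of $a$, each represented by its image at the child that it leaves.

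Each of these multisets has at most $2K+2$ directions. They satisfy all validity conditions except membership in $\mathcal F$, and they satisfy (6) even without $T$.

Replace every label $A$ by $\hat A$ from Lemma 8. Using $\hat A\preceq A$ on the left of (6) and $A\preceq T\hat A$ on the right proves (6). At a rack, $\hat A\preceq A$ ensures that neither the count nor the loads increase. □

**Lemma 10.** *A valid labeling yields, in polynomial time, a schedule with at most $C_k+\lceil\delta C_k\rceil$ units on rack $k$ and loads within $1+O(\delta)$ of the capacities.*

*Proof.* Let $J_a$ be the multiset of units below node $a$. Let $Z_a$ be the sum of the $X$-labels in its subtree, including $X_a$. If $a$ has height $i$, induction using (6) gives

$$J_a\preceq T^i(U_a+Z_a),\qquad D_a+Z_a\preceq T^i\sum_{k\text{ below }a}D_k.$$

At the root, the multiset $J$ of all units therefore satisfies $J\preceq T^{2H}\sum_kD_k$. We have $\Psi^iA\preceq\Psi A$ for $i\ge1$, and $(1+\gamma)^{2H}\le1+\delta$. Expanding $T^{2H}$ gives

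$$J\preceq\sum_k\big(D_k+\delta\Psi D_k\big). \tag{7}$$

Compute a fractional assignment witnessing (7). Make each point of $D_k$, counted with multiplicity, a bin of capacity 1. Make all of $\delta\Psi D_k$ one *spare* bin of rack $k$.

The spare bin holds at most $\delta C_k$ units. Each has demand at most $\delta(1+\delta)(B_k,E_k)$, and their total demand is at most $\delta^2(1+\delta)(B_k,E_k)$.

Pad every bin to the next integer with a dummy request of zero demand, and apply Lemma 1. Each ordinary bin receives at most one unit, which is no larger than its point. The spare bin receives at most $\lceil\delta C_k\rceil$ units, with total demand at most $7\delta(1+\delta)(B_k,E_k)$. □

**Theorem 11.** *Fix $\epsilon\in(0,1)$. For every feasible TRS instance and every $h$, STRS deterministically computes a $(1+\epsilon)$-approximate schedule with at most $\lceil(1+\epsilon)C_k\rceil$ units on rack $k$. Its running time is $|I|^{O_\epsilon(\log^2|I|)}$.*

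*Proof.* The guarantee follows from Lemmas 9 and 10, with $\delta\le\epsilon$ sufficiently small. Each condition involves a constant number of labels, and $|\mathcal F|\le|I|^{O_\epsilon(S)}$. □

A rack with $C_k\le1/\epsilon$ thus needs at most one spare server. By Theorem 2, this server cannot be dispensed with unless NP has quasi-polynomial-time algorithms.

## 5 Related Works

TRS is vector scheduling with three machine-dependent capacities, in which one coordinate is the same for all jobs. Chekuri and Khanna [11] gave an approximation scheme for identical machines in fixed dimension. Bonifaci and Wiese [4] extended it to a constant number of machine types, and Jansen and Maack [5] made that scheme efficient. Epstein and Tassa [12] treated a class of machine-dependent cost functions.

Our slots and final rounding follow [4], and our use of few integer variables follows [5]. When $1/h$ and $C_{\max}$ are both bounded, the guarantee of Theorem 7(a) already follows from those schemes. The chains and the exact repair of server counts are what handle unbounded $C_{\max}$ in polynomial time.

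For one resource with machine-dependent cardinality bounds, Chen et al. [6] gave an efficient approximation scheme on identical machines. Saha and Srinivasan [13] gave a 2-approximation on unrelated machines. Additive schemes are known for one resource [14], [15] and for a fixed number of machines [16]. To our knowledge, none of these results covers two resources on arbitrarily many heterogeneous racks with exact server counts.

Bhaskara et al. [17] gave a quasi-polynomial scheme for processing times of rank two. Ordering by the ratio of two coordinates, as in Section 4, is an idea from that setting. Lemma 8 is a relative of the geometric grouping of Karmarkar and Karp [18].

Using widely separated scales to imitate eligibility constraints is also known from low-rank scheduling [17], [19]. Maack et al. [19] prove hardness for two resource restrictions, but their jobs have varying sizes in addition to the two restrictions. In TRS the third demand is always one server, so Lemma 3 needs a different construction.

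## 6 Conclusion

We replaced the offline factor $3(1+1/h)$ of [1] by $(1+\epsilon)\max\{1,\epsilon/h\}$ and removed the violation of server capacities, in polynomial time for fixed $\epsilon$. For unrestricted $h$, exact server capacities rule out a polynomial-time approximation scheme unless P = NP. For bounded $C_{\max}$, our dependence on $h$ is nearly optimal under ETH. Spare servers restore the factor $1+\epsilon$ for all $h$ in quasi-polynomial time. We leave open whether this last result can be achieved in polynomial time.

## References

[1] H. Tu, G. Zhao, H. Xu, and X. Fang, "Tenant-grained request scheduling in software-defined cloud computing," *IEEE Trans. Parallel Distrib. Syst.*, 2022, doi: 10.1109/TPDS.2022.3199031.

[2] J. K. Lenstra, D. B. Shmoys, and É. Tardos, "Approximation algorithms for scheduling unrelated parallel machines," *Math. Program.*, vol. 46, pp. 259–271, 1990.

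[3] L. C. Lau, R. Ravi, and M. Singh, *Iterative Methods in Combinatorial Optimization*. Cambridge Univ. Press, 2011.

[4] V. Bonifaci and A. Wiese, "Scheduling unrelated machines of few different types," 2012, arXiv:1205.0974.

[5] K. Jansen and M. Maack, "An EPTAS for scheduling on unrelated machines of few different types," 2017, arXiv:1701.03263.

[6] L. Chen, K. Jansen, W. Luo, and G. Zhang, "An efficient PTAS for parallel machine scheduling with capacity constraints," in *Proc. COCOA*, 2016.

[7] R. Impagliazzo, R. Paturi, and F. Zane, "Which problems have strongly exponential complexity?" *J. Comput. Syst. Sci.*, vol. 63, no. 4, pp. 512–530, 2001.

[8] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003, ch. 41.

[9] R. Kannan, "Minkowski's convex body theorem and integer programming," *Math. Oper. Res.*, vol. 12, no. 3, pp. 415–440, 1987.

[10] "Integer programming in deterministic singly exponential time," 2026, arXiv:2612.22721.

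[11] C. Chekuri and S. Khanna, "On multidimensional packing problems," *SIAM J. Comput.*, vol. 33, no. 4, pp. 837–851, 2004.

[12] L. Epstein and T. Tassa, "Vector assignment schemes for asymmetric settings," *Acta Informatica*, 2006.

[13] B. Saha and A. Srinivasan, "A new approximation technique for resource-allocation problems," in *Proc. Innovations in Computer Science*, 2010.

[14] M. Buchem, L. Rohwedder, T. Vredeveld, and A. Wiese, "Additive approximation schemes for load balancing problems," in *Proc. ICALP*, 2021.

[15] K. Jansen, F. Ohnesorge, and B. Schumacher, "A constructive FPT algorithm for integer cone optimization with convex costs," 2026, arXiv:2609.31328.

[16] H. Brinkop, H. Chen, L. Chen, K. Jansen, and G. Zhang, "Approximation algorithms for integer programming with resource augmentation," arXiv:2512.24302.

[17] A. Bhaskara, R. Krishnaswamy, K. Talwar, and U. Wieder, "Minimum makespan scheduling with low rank processing times," in *Proc. SODA*, 2013, pp. 937–947.

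[18] N. Karmarkar and R. M. Karp, "An efficient approximation scheme for the one-dimensional bin-packing problem," in *Proc. FOCS*, 1982, pp. 312–320.

[19] M. Maack, S. Pukrop, and A. Rodriguez Rasmussen, "(In-)approximability results for interval, resource restricted, and low rank scheduling," 2022, arXiv:2203.06171.
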